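\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{A short proof of corrected convergence rates for the stochastic gradient method with independent step-sizes and momentum weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic sub-gradient method with Polyak's momentum is controlled by a sequence of step-sizes and a sequence of momentum weights. For strongly convex functions on a compact convex set, Hwang (2024) stated that its mean-squared error is at most an exponential factor in the step-sizes times a factor linear in the weights. We show that this theorem is false as stated, and we give a short proof of a corrected theorem. One energy inequality, summed once, yields an error bound whose order does not depend on the momentum weights. A converse shows that the correction loses nothing: whenever a rate in the original theorem is true for a pair of sequences, it follows from our bound. For step-sizes $1/(m(j+1)^\alpha)$, where $m$ is the modulus of strong convexity and $0<\alpha\le 1$, the error after $N$ updates is $O(N^{-\alpha})$, however slowly the weights decrease to zero. The same inequality gives the known bound for constant-and-drop step-sizes.
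\end{abstract}

\section{Introduction}

Large learning systems are usually trained by the stochastic sub-gradient method (SG) or by its variant with momentum (SGM). The user must choose step-sizes and momentum weights, and a convergence analysis is useful when it tells which of these choices determines the error.

Consider minimizing a function $f$ over a closed convex set $D$, and write $P_D$ for the orthogonal projection onto $D$. Given a noisy sub-gradient $g_j$ at $\theta_j$, SG moves to $P_D(\theta_j-t_jg_j)$, where $t_j>0$ is the step-size. Adding Polyak's heavy-ball term \cite{polyak} with momentum weight $\eta_j$ gives SGM:
\begin{align}\label{sgm}
\theta_{j+1}=P_D\big(\theta_j-t_jg_j+\eta_j(\theta_j-\theta_{j-1})\big),\qquad \theta_{-1},\theta_0\in D.
\end{align}
The sequences $\{t_j\}$ and $\{\eta_j\}$ are deterministic, and no relation between them is imposed.

The main theorem of Hwang \cite[Theorem 3]{hwang} concerns an $m$-strongly convex $f$ with minimizer $\theta^*$, under Assumptions 1--3 below. It supposes that $mt_j\in(0,1]$, $\sum_jt_j=\infty$, $\sum_jt_j^2<\infty$, and that the weights $\eta_j<1$ are non-increasing with limit zero. It asserts that, for all large $N$,
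\begin{align}\label{claim}
E\{\|\theta_N-\theta^*\|^2\}\le c_0\exp\Big(-m\sum_{j<N}t_j-\frac{m^2}{2}\sum_{j<N}t_j^2\Big)\Big(1+\sum_{j=1}^N\eta_j\Big),
\end{align}
so that SGM converges when the right-hand side tends to zero. For $t_j=1/(m(j+1)^\alpha)$ with $0<\alpha\le1$, it also asserts the rates
\begin{itemize}
\item[(i)] $O(1/N)$ when $\sum_j\eta_j<\infty$;
\item[(ii)] $O((\log N)/N)$ when $\eta_j=1/(j+1)$;
\item[(iii)] $O(N^{-\beta})$ when $\eta_j=(j+1)^{-\beta}$ with $0<\beta<1$.
\end{itemize}

This statement cannot be proved as it stands, because it has a counterexample. Take $f(\theta)=\theta^2/2$ on $D=[-1,1]$, so that $m=1$. Let $\eta_j=0$, $t_j=(j+1)^{-3/4}$ and $g_j=\theta_j-\xi_j$, where the $\xi_j$ are independent uniform signs. The point $(1-t_j)\theta_j+t_j\xi_j$ lies in $D$, so it equals $\theta_{j+1}$. Hence
\[
E\{\theta_N^2\}\ge t_{N-1}^2=N^{-3/2},
\]
whereas Eq.~(\ref{claim}) would give $O(e^{-N^{1/4}})$. Our aim is therefore a short proof that covers every pair of sequences for which the assertions are true.

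\subsection{Assumptions and contributions}

All norms of vectors are Euclidean, and sums over $j<N$ start at $j=0$. Constants in $O(\cdot)$ may depend on the problem and on the two sequences, but not on $N$.

\medskip
\noindent\textbf{Assumptions.} We work in the setting of \cite{hwang}.

\medskip
\noindent Assumption 1. The set $D\subset\mathbb R^n$ is compact and convex, with diameter at most $L$. The minimizer $\theta^*$ of $f$ is interior to $D$. There is $m>0$ such that, for $\theta,\theta'\in D$ and $s\in\partial f(\theta)$,
\[
f(\theta')\ge f(\theta)+s^\top(\theta'-\theta)+\frac m2\|\theta'-\theta\|^2 .
\]
Write this inequality for the pairs $(\theta,\theta^*)$ and $(\theta^*,\theta)$, using $0\in\partial f(\theta^*)$ in the second. Their sum is
\begin{align}\label{mono}
s^\top(\theta-\theta^*)\ge m\|\theta-\theta^*\|^2 .
\end{align}

\noindent Assumption 2. We have $g_j=s_j+n_j$ with $s_j\in\partial f(\theta_j)$. The noise satisfies $E\{n_j\}=0$ and $E\{\|n_j\|^2\}\le\sigma^2$. It is independent of $\theta_j$, of $s_j$ and of the noise at the other steps.

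\medskip
\noindent Assumption 3. Every sub-gradient $s$ at a point of $D$ satisfies $\|s\|^2\le M$.

\medskip
We use the abbreviations $G=M+\sigma^2$ and
\[
\tau_j=mt_j,\qquad T_N=\sum_{j<N}\tau_j,\qquad r_j=E\{\|\theta_j-\theta^*\|^2\},\qquad b_j=E\{\|\theta_j-\theta_{j-1}\|^2\}.
\]

\noindent\textbf{Contributions.}
\begin{itemize}
\item For diminishing-to-zero step-sizes and weights that decrease to zero, we prove $r_N=O(R_N)$, where
\begin{align}\label{R}
R_N=e^{-2T_N}\Big(1+\sum_{j<N}\tau_j^2e^{2T_j}\Big).
\end{align}
The whole proof is in Appendices \ref{appA} and \ref{appB}, and it invokes no outside result. Since $R_N$ contains no momentum weight, we need neither a separate analysis of SG nor a case distinction on the decay of $\eta_j$.

\item Each rate asserted in \cite[Theorem 3]{hwang} is true exactly when it is at least a constant multiple of $R_N$. In particular, (i) and (ii) hold exactly when $\alpha=1$, and (iii) holds exactly when $\beta\le\alpha$. This converse only certifies that no true case is missing. The upper bounds do not use it.
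\end{itemize}

Section \ref{related} describes earlier work and the ideas we take from it. Section \ref{analysis} states the results, and Section \ref{conclusion} discusses them. The proofs are in the appendices.

\section{Related works}\label{related}

We first recall what is known for SG. Eq.~(\ref{mono}) leads to the recursion $r_{j+1}\le(1-2\tau_j)r_j+Gt_j^2$, as in Nemirovski et al.\ \cite{njls}. The study of such recursions goes back to Chung \cite{chung}, and non-asymptotic bounds for polynomial step-sizes appear in \cite{bm}. The quantity $R_N$ is the usual bound obtained by solving this recursion. Jentzen and von Wurstemberger \cite{jw} prove essentially matching upper and lower bounds for SG on a quadratic problem with polynomial step-sizes. Thus the obstruction behind our counterexample, that noise keeps the error at the scale of the step-size, is well known without momentum.

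For SGM on smooth strongly convex functions, Gadat, Panloup and Saadane \cite{gps} obtain mean-squared bounds of the order of the step-size. The closest recent result is that of Gallon and Jentzen \cite{gj}, who obtain $O(N^{-\alpha})$ for step-sizes of order $j^{-\alpha}$ with $0<\alpha<1$. They estimate the error, the momentum buffer and the correlation of the two separately, and combine the three estimates into a Lyapunov recursion for non-increasing step-sizes. Their method has a constant momentum parameter and no projection, and their growth condition excludes a kink at the minimizer. Mai and Johansson \cite{mj} allow constraints and non-smooth functions, and study stationarity for non-convex problems. These results do not cover Eq.~(\ref{sgm}) under Assumptions 1--3.

Our energy comes from the deterministic theory of inertial methods. Alvarez and Attouch \cite{aa} rewrite the momentum cross term as a difference of squared distances. They then track the current squared distance, minus the weight times the previous one, plus a multiple of the squared increment. Maul\'en, Fierro and Peypouquet \cite[Proposition 8]{mfp} show that an energy of this form contracts for quasi-contractive operators. Both energy arguments take the weights to be non-decreasing. We borrow the identity and the form of the energy. Decreasing weights add a summable multiplicative error, which we absorb into an integrating factor, a standard device in stochastic approximation \cite{rs}.

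The argument in \cite{hwang} instead unrolls the error recursion into seven terms and bounds each momentum cross term by a constant multiple of $\eta_j$. That is the origin of the factor $1+\sum_j\eta_j$ in Eq.~(\ref{claim}). The argument fails in Appendix C of that paper, where the products $\prod_{k=i+1}^{N-1}(1-mt_k)$ in an upper bound are replaced by the smaller product $\prod_{k=2}^{N-1}(1-mt_k)$. We know of no earlier correction of the theorem.

\section{Convergence analysis}\label{analysis}

All our upper bounds come from the following estimate for one update.

\begin{lem}\label{step}
Under Assumptions 1--3, the iterates of Eq.~(\ref{sgm}) satisfy, for every $j\ge0$,
\begin{align}\label{onestep}
r_{j+1}+b_{j+1}\le(1-2\tau_j)r_j+\eta_j(r_j-r_{j-1})+(\eta_j+6\eta_j^2)b_j+3Gt_j^2 .
\end{align}
\end{lem}
\begin{proof}
The proof is in Appendix \ref{appA}.
\end{proof}

Momentum contributes two terms to Eq.~(\ref{onestep}). The first nearly telescopes. For small weights, the second is absorbed by the term $b_j$ on the left-hand side of the previous step.

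\subsection{Diminishing-to-zero step-sizes}

In this subsection the sequences satisfy
\begin{align}\label{seq}
0<\tau_j\le1,\qquad \tau_j\to0,\qquad 1\ge\eta_0\ge\eta_1\ge\cdots,\qquad \eta_j\to0 .
\end{align}
These conditions are weaker than those of \cite[Theorem 3]{hwang}. The step-sizes need not be monotone or square-summable.

\begin{thm}\label{main}
Suppose that Assumptions 1--3 and Eq.~(\ref{seq}) hold. Choose $j_0$ such that $\tau_j,\eta_j\le1/5$ for all $j\ge j_0$. Then, for every $N\ge j_0$,
\begin{align}\label{bound}
E\{\|\theta_N-\theta^*\|^2\}\le 6L^2e^{-2(T_N-T_{j_0})}+14G\sum_{j=j_0}^{N-1}t_j^2e^{-2(T_N-T_j)} .
\end{align}
In particular, $r_N=O(R_N)$.
\end{thm}
\begin{proof}
The proof is in Appendix \ref{appB}.
\end{proof}

The weights enter this bound only through $j_0$. To read off rates, call a positive sequence $\{B_N\}_{N\ge0}$ \emph{admissible} if $e^{T_N}B_N$ is non-decreasing. One example is
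\[
H_N=e^{-T_N}\Big(1+\sum_{j=1}^N\eta_j\Big).
\]
When $\sum_jt_j^2<\infty$, Eq.~(\ref{claim}) says precisely that $r_N=O(H_N)$.

\begin{cor}\label{rates}
Suppose that Assumptions 1--3 and Eq.~(\ref{seq}) hold.
\begin{itemize}
\item[(a)] If $\sum_jt_j=\infty$, then $r_N\to0$.
\item[(b)] If $\{B_N\}$ is admissible and $t_N=O(B_N)$, then $R_N=O(B_N)$, and hence $r_N=O(B_N)$.
\item[(c)] If $t_j=1/(m(j+1)^\alpha)$ with $0<\alpha\le1$, then $r_N=O(N^{-\alpha})$.
\end{itemize}
\end{cor}
\begin{proof}
The proof is in Appendix \ref{appC}.
\end{proof}

Part (a) gives the convergence asserted in \cite{hwang}, and shows that the condition there linking the two sequences is unnecessary. Part (b) gives Eq.~(\ref{claim}) for square-summable step-sizes with $t_N=O(H_N)$. For $\alpha=1$, part (c) gives (i), (ii) and (iii) at once, and improves the last two to $O(1/N)$.

We next show that Theorem \ref{main} misses no true case. Fix $m$ and the two sequences. Call a rate $\{B_N\}$ \emph{valid} if $r_N=O(B_N)$ for every choice of $f$, $D$, noise and initial points that satisfies Assumptions 1--3 with this $m$.

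\begin{thm}\label{converse}
Under Eq.~(\ref{seq}), an admissible rate $\{B_N\}$ is valid if and only if $R_N=O(B_N)$. For non-increasing step-sizes, this is equivalent to $t_N=O(B_N)$.
\end{thm}
\begin{proof}
The proof is in Appendix \ref{appD}.
\end{proof}

Up to constant factors, every rate in \cite[Theorem 3]{hwang} is admissible, so this criterion decides each of them.

\begin{cor}\label{verdict}
Suppose that Eq.~(\ref{seq}) holds.
\begin{itemize}
\item[(a)] If $\sum_jt_j^2<\infty$, the rate in Eq.~(\ref{claim}) is valid if and only if $R_N=O(H_N)$.
\item[(b)] Let $t_j=1/(m(j+1)^\alpha)$ with $0<\alpha\le1$. Rates (i) and (ii) are valid if and only if $\alpha=1$. Rate (iii) is valid if and only if $\beta\le\alpha$. Whatever the weights, the rate in Eq.~(\ref{claim}) is valid if and only if $\alpha=1$.
\end{itemize}
In every valid case, the rate follows from Theorem \ref{main}.
\end{cor}
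\begin{proof}
The proof is in Appendix \ref{appE}.
\end{proof}

In particular, the failure shown in the introduction does not depend on the choice $\eta_j=0$.

\subsection{Constant-and-drop step-sizes}

A constant-and-drop schedule keeps the step-size fixed during a stage and lowers it between stages. Lemma \ref{step} also recovers the bound of \cite[Theorem 4]{hwang} for the average over one stage. That result is not affected by the error discussed above.

\begin{thm}\label{stage}
Under Assumptions 1--3, let $t_j=a>0$ and $0\le\eta_j\le1$ for all $j$, and suppose that $\frac1{N+1}\sum_{j=0}^N\eta_j\to0$. Then, for all sufficiently large $N$,
\[
E\Big\{\Big\|\frac1{N+1}\sum_{j=0}^N\theta_j-\theta^*\Big\|^2\Big\}\le\frac{2(M+\sigma^2)}{m}\,a .
\]
\end{thm}
\begin{proof}
The proof is in Appendix \ref{appF}.
\end{proof}

The stage averages therefore converge to $\theta^*$ in mean square when the stage step-sizes tend to zero and each stage is long enough.

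\section{Conclusions and discussions}\label{conclusion}

The main theorem of \cite{hwang} is false in its stated generality. For every pair of sequences for which one of its rates is true, that rate follows from a single scalar recursion for the energy $r_j-\eta_jr_{j-1}+b_j$. The resulting bound has the same order as the classical bound for SG. The slower rates reported in \cite{hwang} for slowly decaying weights thus come from the estimate used there and not from the method.

Our results concern orders of convergence for weights that decrease to zero. The constant in Theorem \ref{main} grows with the time needed for the weights and step-sizes to become small, and we have not optimized it. The theorem says nothing about whether momentum helps during that initial period.

\appendix

\section{Proof of Lemma \ref{step}}\label{appA}

Translate so that $\theta^*=0$, and put $u_j=-t_jg_j+\eta_j(\theta_j-\theta_{j-1})$. The map $P_D$ is non-expansive and fixes both $0$ and $\theta_j$. Hence $\|\theta_{j+1}\|\le\|\theta_j+u_j\|$ and $\|\theta_{j+1}-\theta_j\|\le\|u_j\|$. Squaring, adding and taking expectations gives
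\[
r_{j+1}+b_{j+1}\le r_j+2E\{\theta_j^\top u_j\}+2E\{\|u_j\|^2\}.
\]
Assumption 2, Eq.~(\ref{mono}) and the identity $2\theta_j^\top(\theta_j-\theta_{j-1})=\|\theta_j\|^2-\|\theta_{j-1}\|^2+\|\theta_j-\theta_{j-1}\|^2$ give
\[
2E\{\theta_j^\top u_j\}\le-2\tau_jr_j+\eta_j(r_j-r_{j-1}+b_j).
\]
Assumptions 2 and 3 give $E\{\|g_j\|^2\}\le G$. Since $2\|x+y\|^2\le3\|x\|^2+6\|y\|^2$, it follows that
\[
2E\{\|u_j\|^2\}\le3Gt_j^2+6\eta_j^2b_j .
\]
The three displays together are Eq.~(\ref{onestep}). \qed

\section{Proof of Theorem \ref{main}}\label{appB}

For $j\ge j_0$, define
\[
V_j=r_j-\eta_jr_{j-1}+b_j .
\]
Since $r_{j-1}\le2r_j+2b_j$ and $0\le\eta_j\le1/5$, we have $0\le r_j\le2V_j$. Subtract $\eta_{j+1}r_j$ from both sides of Eq.~(\ref{onestep}). Because $\eta_j+6\eta_j^2\le1-2\tau_j\le1$ and $\eta_j\ge\eta_{j+1}$, we get
\begin{align*}
V_{j+1}&\le(1-2\tau_j)V_j+(\eta_j-\eta_{j+1})r_j+3Gt_j^2\\
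&\le e^{-2\tau_j+2(\eta_j-\eta_{j+1})}V_j+3Gt_j^2 ,
\end{align*}
where the second line uses $r_j\le 2V_j$ and $1+x\le e^x$. Put $W_j=e^{2T_j+2\eta_j}V_j$. Multiplying by $e^{2T_{j+1}+2\eta_{j+1}}$ and using $3e^{4/5}<7$ gives
\[
W_{j+1}\le W_j+7Gt_j^2e^{2T_j}.
\]
Sum this over $j_0\le j<N$. Since $e^{2T_N}r_N\le2W_N$ and $W_{j_0}\le2L^2e^{2/5}e^{2T_{j_0}}\le3L^2e^{2T_{j_0}}$, Eq.~(\ref{bound}) follows. \qed

\section{Proof of Corollary \ref{rates}}\label{appC}

For $\lambda>0$, summing $\lambda\tau_je^{\lambda T_j}\le e^{\lambda T_{j+1}}-e^{\lambda T_j}$ gives
\begin{align}\label{tele}
1+\lambda\sum_{j<N}\tau_je^{\lambda T_j}\le e^{\lambda T_N}.
\end{align}

\noindent(a) For $N>k$, split the sum in Eq.~(\ref{R}) at $k$ and use Eq.~(\ref{tele}) with $\lambda=2$. This gives
\[
R_N\le e^{-2(T_N-T_k)}R_k+\tfrac12\sup_{j\ge k}\tau_j .
\]
Letting $N\to\infty$ and then $k\to\infty$ shows that $R_N\to0$. Theorem \ref{main} then gives $r_N\to0$.

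\medskip
\noindent(b) Choose $K$ such that $1\le KB_0$ and $\tau_j\le KB_j$ for all $j$. By admissibility, the numbers $1$ and $\tau_je^{T_j}$, $j<N$, are all at most $Ke^{T_N}B_N$. Eq.~(\ref{tele}) with $\lambda=1$ now gives
\[
R_N\le Ke^{-T_N}B_N\Big(1+\sum_{j<N}\tau_je^{T_j}\Big)\le KB_N .
\]

\noindent(c) Here $e^{\tau_j}\ge1+\tau_j\ge(j+2)/(j+1)$, so $e^{T_N}/(N+1)$ is non-decreasing. A positive sequence is therefore admissible whenever $(N+1)B_N$ is non-decreasing. Apply (b) with $B_N=(N+1)^{-\alpha}$. \qed

\section{Proof of Theorem \ref{converse}}\label{appD}

If $R_N=O(B_N)$, the rate is valid by Theorem \ref{main}. For the converse, take $f(\theta)=m\theta^2/2$ and $n_j=-m\xi_j$, where the $\xi_j$ are independent uniform signs. Without projection, SGM started at zero is
\begin{align}\label{linear}
x_{j+1}=x_j+\tau_j(\xi_j-x_j)+\eta_j(x_j-x_{j-1}),\qquad x_{-1}=x_0=0 .
\end{align}
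We first find an interval that these iterates never leave. We then express a weighted sum of the noise through the iterates, which shows that they cannot all be small.

\medskip
\noindent\emph{Step 1: the iterates are uniformly bounded.}
Put $v_j=x_j-x_{j-1}$ and $X_N=\max\{1,|x_0|,\dots,|x_N|\}$. Choose $J$ such that $\tau_j+\eta_j\le1/8$ for $j\ge J$, and let $N\ge J$. For $J\le j<N$, Eq.~(\ref{linear}) gives
\[
|v_{j+1}|\le2(\tau_j+\eta_j)X_N\le X_N/4,\qquad\text{and}\qquad v_{j+1}\le\eta_jv_j\ \text{ if }x_j\ge1 .
\]
Given $\ell\in[J,N]$, let $k$ be the last index in $[J,\ell]$ with $x_k\le X_J$. Then $x_j>1$ for $k<j\le\ell$. By induction, $v_{k+1+i}\le2^{-i}X_N/4$ for $0\le i<\ell-k$. Summing these increments gives $x_\ell\le X_J+X_N/2$. By symmetry, the same bound holds for $-x_\ell$. Hence $X_N\le X_J+X_N/2$, that is, $X_N\le2X_J$.

The variable $X_J$ depends on finitely many signs, so there is a constant $\rho$ with $2X_J\le\rho$. On $D=[-\rho,\rho]$ the projection never acts, and $\theta_j=x_j$ for all $j$. Assumptions 1--3 hold with $\theta^*=0$, $L=2\rho$, $M=m^2\rho^2$ and $\sigma=m$.

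\medskip
\noindent\emph{Step 2: a valid rate dominates $R_N$.}
Put
\[
w_j=e^{T_j},\qquad y_j=x_j-\eta_jx_{j-1},\qquad \delta_j=\eta_j-\eta_{j+1}\ge0 .
\]
Eq.~(\ref{linear}) reads $\tau_j\xi_j=y_{j+1}-y_j+(\tau_j-\delta_j)x_j$. Multiply by $w_{j+1}$ and sum by parts, using $y_0=0$:
\begin{align}\label{parts}
\sum_{j<N}w_{j+1}\tau_j\xi_j=w_Ny_N+\sum_{j<N}\big[w_{j+1}(\tau_j-\delta_j)x_j-(w_{j+1}-w_j)y_j\big].
\end{align}
Since $\tau_j\le1$, we have $w_{j+1}-w_j\le2\tau_jw_j$ and $w_{j+1}\le3w_j$.

Let $\{B_N\}$ be admissible and valid, so that $r_j\le KB_j$ for some $K$ and all $j\ge0$. Fix $N$, put $A=(Kw_NB_N)^{1/2}$, and write $\|Z\|_{L^2}=(E\{Z^2\})^{1/2}$. For $0\le j\le N$, admissibility gives
\[
\|x_j\|_{L^2}\le Aw_j^{-1/2},\qquad \|y_j\|_{L^2}\le(1+\sqrt3)Aw_j^{-1/2}\le3Aw_j^{-1/2}.
\]
The $L^2$ norm of the right-hand side of Eq.~(\ref{parts}) is therefore at most
\[
3Aw_N^{1/2}+A\sum_{j<N}(9\tau_j+3\delta_j)w_j^{1/2}\le24Aw_N^{1/2},
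\]
where we used Eq.~(\ref{tele}) with $\lambda=1/2$ and $\sum_j\delta_j\le1$. By independence, the squared $L^2$ norm of the left-hand side is $\sum_{j<N}\tau_j^2w_{j+1}^2\ge w_N^2R_N-1$. Admissibility also gives $w_N^{-2}\le w_N^{-1}\le B_N/B_0$. Thus
\[
R_N\le w_N^{-2}+576KB_N\le(B_0^{-1}+576K)B_N .
\]

\noindent\emph{Step 3: non-increasing step-sizes.}
By Corollary \ref{rates}(b), $t_N=O(B_N)$ implies $R_N=O(B_N)$. For the reverse implication, use $e^{2x}-1\le7x$ on $[0,1]$ and $\tau_N\le\tau_j\le1$ for $j<N$:
\[
\tau_Ne^{2T_N}=\tau_N\Big(1+\sum_{j<N}(e^{2\tau_j}-1)e^{2T_j}\Big)\le7\Big(1+\sum_{j<N}\tau_j^2e^{2T_j}\Big).
\]
Hence $\tau_N\le7R_N$. \qed

\section{Proof of Corollary \ref{verdict}}\label{appE}

Part (a) is Theorem \ref{converse} with $B_N=H_N$.

For (b), represent rates (i), (ii) and (iii) by $1/(N+1)$, $\log(N+2)/(N+1)$ and $(N+1)^{-\beta}$. These are admissible by part (c) of Appendix \ref{appC}. By Theorem \ref{converse}, each is valid exactly when $(N+1)^{-\alpha}=O(B_N)$. This gives the stated conditions on $\alpha$ and $\beta$.

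It remains to treat Eq.~(\ref{claim}). If $\alpha=1$, the step-sizes are square-summable and $T_N\le1+\log N$. Thus $H_N\ge1/(eN)$, so $t_N=O(H_N)$ and the rate is valid. If $\alpha<1$, then $T_N\ge N^{1-\alpha}$, so $H_N\le(N+1)e^{-N^{1-\alpha}}=o(t_N)$. Hence $H_N$ is not valid, and neither is the right-hand side of Eq.~(\ref{claim}), which is at most $c_0H_N$.

In each valid case $R_N=O(B_N)$, so Theorem \ref{main} implies the rate. \qed

\section{Proof of Theorem \ref{stage}}\label{appF}

Since $r_j,b_j\le L^2$ and $0\le\eta_j\le1$, Eq.~(\ref{onestep}) gives
\[
2ma\,r_j\le r_j-r_{j+1}+8L^2\eta_j+3Ga^2 .
\]
As in \cite{hwang}, sum over $0\le j\le N$ and use the convexity of the squared norm:
\[
E\Big\{\Big\|\frac1{N+1}\sum_{j=0}^N\theta_j-\theta^*\Big\|^2\Big\}\le\frac1{N+1}\sum_{j=0}^Nr_j\le\frac{3Ga}{2m}+\frac{L^2\big(1+8\sum_{j=0}^N\eta_j\big)}{2ma(N+1)} .
\]
The last term tends to zero, so it is at most $Ga/(2m)$ for all large $N$. \qed

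\end{document}
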